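\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\D}{\Delta}\newcommand{\R}{\mathbb R}\newcommand{\Q}{\mathbb Q}\newcommand{\C}{\mathbb C}\newcommand{\Strip}{\mathcal S}
\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}\newcommand{\bk}{\mathbf k}\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}\newcommand{\bz}{\mathbf z}\newcommand{\bt}{\mathbf t}
\newcommand{\bl}{\boldsymbol\ell}\newcommand{\one}{\mathbf 1}\newcommand{\ii}{\mathrm i}
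\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\sgn}{sign}
\title{Collapsible Coordinates: From the Multinomial DCCQ Map to a Tree Classification of Simplex and Critical-Strip Charts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Y\i lmaz showed that one mass and $m-1$ log-ratios give a real-analytic diffeomorphism
\[
\D_m^\circ\cong\Strip\times\R^{m-2},\qquad \Strip\coloneqq\{s\in\C:0<\Re s<1\}.
\]
Each of these coordinates is \emph{collapsible}: its value on a pooled count vector lies between its values on the two parts. We extend the theorem to a classification of charts with collapsible coordinates, assuming no formula and no differentiability. Suppose that all coordinates but at most one satisfy a tameness condition, which masses and log-ratios do. Then the coordinates map the simplex homeomorphically onto the product of their ranges if and only if the sets of categories that raise and lower them form a tree system. Two exceptional coordinates cannot be allowed, but every collapsible chart has a canonical tree system at its boundary. Without any tameness assumption, we determine all collapsible charts that are rational, ternary, or Fisher-orthogonal. We also show that a permutation group preserves some collapsible chart exactly when its elements of odd order fix a common category. In particular, a transitive symmetry group is possible exactly when $m+1$ is a power of two.
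\end{abstract}

\section*{Notation at a glance}
Vectors are printed in bold. A function on the open simplex is extended to all positive vectors by scale invariance. A \emph{monotone transform} of a function is its composition with a continuous strictly monotone function.
\begin{center}
\small
\renewcommand{\arraystretch}{1.18}
\begin{tabularx}{\linewidth}{@{}p{.24\linewidth}X@{}}
\toprule
Symbol & Meaning\\
\midrule
$N$ & The category set $\{0,\ldots,m\}$, with $m\ge1$.\\
$P,\ \D_m^\circ$ & The cone $\R_{>0}^N$ and its section $\sum_jp_j=1$.\\
$p(A),\ \one_A,\ \mathbf e_j$ & The mass $\sum_{j\in A}p_j$, the indicator vector of $A$, and $\one_{\{j\}}$.\\
$F=(f_1,\ldots,f_m)$ & A system of coordinate functions.\\
$I_i,\ \Omega$ & The range of $f_i$ and the box $I_1\times\cdots\times I_m$.\\
$\bl_{i,t}$ & The linear form defining the level set $f_i=t$.\\
$(A_i,B_i),\ (A_i^*,B_i^*)$ & The sides and the skeleton of $f_i$.\\
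\bottomrule
\end{tabularx}
\end{center}

\section{Introduction}\label{sec:intro}
The multinomial discrete complex complement quotient (DCCQ) map
\begin{equation}\label{eq:dccq}
\Phi_m(\bp)\coloneqq\left(p_0+\ii\log\frac{p_1}{p_m},\ \log\frac{p_2}{p_m},\ldots,\log\frac{p_{m-1}}{p_m}\right),\qquad m\ge2,
\end{equation}
is a real-analytic diffeomorphism of $\D_m^\circ$ onto $\Strip\times\R^{m-2}$ \cite[Theorem~3.2]{yilmaz}. Its real coordinates respect not only the scaling of count vectors but also their addition. Each of them satisfies
\begin{equation}\label{eq:pool}
\min\{f(\bk),f(\bk')\}\le f(\bk+\bk')\le\max\{f(\bk),f(\bk')\}.
\end{equation}
A failure of \eqref{eq:pool} is the amalgamation paradox of Good and Mittal \cite{goodmittal}, of which Simpson's paradox is the best-known instance.

Several charts satisfying \eqref{eq:pool} are established. They include pairwise log-ratios along a spanning tree \cite{aitchison,greenacre19}, conditional probabilities along a binary hierarchy \cite{dennis}, and elliptic coordinates \cite{kalnins,schobel}. There are also exact invertibility criteria for maps of a prescribed algebraic form \cite{mhr,deshpande} and for linear systems with a prescribed sign pattern \cite{klm,brualdi}.

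Here we prescribe neither a formula nor a sign pattern. We ask which systems of $m$ continuous functions satisfying \eqref{eq:pool} identify the simplex with a product of intervals, and hence with $\Strip\times\R^{m-2}$. There are four results:
\begin{enumerate}
\item an exact combinatorial criterion when at most one coordinate is not tame, and a necessary tree structure for all such charts (Theorem~\ref{thm:main});
\item complete lists of the rational charts and of the ternary charts (Theorems~\ref{thm:rational} and~\ref{thm:ternary});
\item a complete list of the Fisher-orthogonal charts (Theorem~\ref{thm:orth});
\item a characterization of the possible permutation symmetries (Theorem~\ref{thm:sym}), which settles for this class the equivariance question raised in \cite[Section~3.2]{yilmaz}.
\end{enumerate}
In the terminology introduced below, the resulting descriptions are
\[
\begin{array}{rcl}
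\text{arbitrary chart}&\longrightarrow&\text{the skeletons form a tree system},\\
\text{tame chart}&\longleftrightarrow&\text{the sides form a tree system},\\
\text{rational chart}&\longleftrightarrow&\text{weighted odds on a tree system},\\
\text{orthogonal chart}&\longleftrightarrow&\text{nested elliptic coordinates}.
\end{array}
\]
The theorem of \cite{yilmaz} is the sufficiency statement for one rational chart.

Sections~\ref{sec:construction} and~\ref{sec:tree} contain the main theorem and its proof. Sections~\ref{sec:rational}--\ref{sec:sym} can then be read independently of one another. Section~\ref{sec:scope} compares the results with earlier work.

\section{Collapsible coordinate construction}\label{sec:construction}
\subsection{Pooling and level forms}
\begin{definition}[Collapsible function]
A continuous function $f:\D_m^\circ\to\R$ is \emph{collapsible} if it is constant on no nonempty open set and satisfies \eqref{eq:pool} for all positive integer vectors $\bk,\bk'$.
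\end{definition}
By scaling and continuity, \eqref{eq:pool} then holds throughout $P$. Hence $\{f<t\}$ and $\{f>t\}$ are open convex cones. The next lemma is standard in property elicitation \cite{lambert,steinwart}; we include the proof.

\begin{lemma}[Level forms]\label{lem:level}
The range $I$ of a collapsible function $f$ is an open interval. For each $t\in I$ there is a unique $\bl_t\in\R^N$ with $\|\bl_t\|_1=1$ and
\begin{equation}\label{eq:level}
\sgn(f(\bp)-t)=\sgn(\bl_t\cdot\bp),\qquad \bp\in P.
\end{equation}
This vector has entries of both signs and depends continuously on $t$.
\end{lemma}
\begin{proof}
An open convex set that is dense in another open convex set equals it. If $t$ were a maximum value of $f$, then $\{f<t\}$ would be dense in $P$ and hence equal to $P$, which is absurd. Minima are excluded in the same way, so $I$ is open.

For $t\in I$, separate the nonempty cones $\{f>t\}$ and $\{f<t\}$ by a normalized linear form $\bl_t$ that is positive on the first and negative on the second. Their union is dense in $P$. They are therefore dense in, and equal to, the two open parts into which $\ker\bl_t$ cuts $P$. This gives \eqref{eq:level} and entries of both signs. The level set spans $\ker\bl_t$, which gives uniqueness.

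A limit point of $\bl_s$ as $s\to t$ is nonnegative on $\{f>t\}$ and nonpositive on $\{f<t\}$. It thus vanishes on the level set and equals $\bl_t$.
\end{proof}
Conversely, a continuous function satisfying \eqref{eq:level} with nonzero forms is collapsible.

\subsection{Sides, skeleton, and tameness}
A \emph{lower end form} of $f$ is a limit point of $\bl_t$ as $t\to\inf I$. An \emph{upper end form} is a limit point of $-\bl_t$ as $t\to\sup I$. End forms exist by compactness, have norm one, and are nonnegative by \eqref{eq:level}. They need not be unique.

\begin{definition}[Sides and skeleton]
The \emph{sides} of $f$ are the pair $(A,B)$ with
\[
A\coloneqq\{j:(\bl_t)_j>0\text{ for some }t\},\qquad
B\coloneqq\{j:(\bl_t)_j<0\text{ for some }t\}.
\]
The \emph{skeleton} is the pair $(A^*,B^*)$, where $A^*$ is the union of the supports of the lower end forms and $B^*$ is the union of the supports of the upper end forms.
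\end{definition}
Thus $j\in A$ if increasing $p_j$ alone raises $f$ somewhere, and $j\in B$ if it lowers $f$ somewhere. The sides may overlap. All four sets are nonempty, with $A^*\subseteq A$ and $B^*\subseteq B$. An increasing transform of $f$ preserves both pairs, and a decreasing transform reverses them.

\begin{definition}[Tameness]
A collapsible function $f$ is \emph{tame} if, for every $t\in I$ and $R>1$, the set
\[
\{f(\bq):\ f(\bp)=t,\ \ R^{-1}\le q_j/p_j\le R\text{ for all }j\}
\]
lies in a compact subset of $I$.
\end{definition}
Tameness says that bounded multiplicative errors cannot push a fixed value toward an end of the range. It is invariant under monotone transforms. It holds whenever $I=\R$ and $f$ is uniformly continuous as a function of $\log\bp$.

\paragraph{Linear and nonlinear examples.}
Let $\ba,\bb$ be nonzero nonnegative vectors with disjoint supports $A,B$. The \emph{weighted log-odds}
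\begin{equation}\label{eq:odds}
\log\frac{\ba\cdot\bp}{\bb\cdot\bp}
\end{equation}
is tame and collapsible, with $\bl_t$ proportional to $\ba-e^t\bb$. Its sides and its skeleton both equal $(A,B)$. Every real coordinate of $\Phi_m$ is an increasing transform of such a function.

More generally, take real-analytic functions $\varphi_j:\R\to\R$ with $\varphi_j'\ge c>0$, and let $f(\bp)$ be the solution $t$ of
\begin{equation}\label{eq:nonlinear}
\sum_{j\in A}p_je^{-\varphi_j(t)}=\sum_{j\in B}p_je^{\varphi_j(t)}.
\end{equation}
The logarithm of the quotient of the two sums has $t$-derivative at most $-2c$. Hence $f$ is well defined, analytic, collapsible, and without critical points, and its sides are $(A,B)$. It is tame, because factors in $[R^{-1},R]$ move the solution by at most $c^{-1}\log R$.

\begin{lemma}[Ends of a tame function]\label{lem:tame}
Let $f$ be tame with sides $(A,B)$. Then $q(A)/q(B)\to\infty$ as $f(\bq)\to\sup I$, and $q(A)/q(B)\to0$ as $f(\bq)\to\inf I$.
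\end{lemma}
\begin{proof}
Suppose the first assertion fails. Then there are $j\in B$, a constant $C$, and a sequence of points $\bq$ with $f(\bq)\to\sup I$ and $q(A)\le Cq_j$. Choose $t$ with $(\bl_t)_j<0$, and $R>1$ with $(R-1)|(\bl_t)_j|>C$. Eventually $\bl_t\cdot\bq>0$, whereas
\[
\bl_t\cdot\bigl(\bq+(R-1)q_j\mathbf e_j\bigr)\le q(A)-(R-1)|(\bl_t)_j|q_j<0.
\]
Multiplying $q_j$ by some factor in $[1,R]$ therefore gives a point with $f=t$. This contradicts tameness. The second assertion is the first applied to $-f$.
\end{proof}

\section{Tree systems and simplex geometry}\label{sec:tree}
\subsection{Tree systems and balanced sets}
\begin{definition}[Tree system]
A \emph{tree system} on a finite nonempty set $X$ is a collection of $|X|-1$ pairs of nonempty subsets, defined recursively. On a singleton it is empty. Otherwise there is a partition $X=Y\sqcup Z$ such that the collection consists of a tree system on $Y$, a tree system on $Z$, and one \emph{top pair} $(A,B)$ with $A\subseteq Y$ and $B\subseteq Z$.
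\end{definition}
The members of the top pair need not exhaust $Y$ and $Z$. Given any collection of pairs of subsets of $N$, call a set $J$ \emph{balanced} if $\emptyset\ne J\subsetneq N$ and $J$ meets both members or neither member of every pair. The merging argument in the next proof is of the kind used in the gluing theory of semigroups \cite{delorme,fms}.

\begin{lemma}[Recognition]\label{lem:tree}
A collection of $m$ pairs of nonempty subsets of $N$ is a tree system if and only if it has no balanced set.
\end{lemma}
\begin{proof}
Let $J$ meet both or neither member of each pair of a tree system. By induction, $J\cap Y\in\{\emptyset,Y\}$ and $J\cap Z\in\{\emptyset,Z\}$. The top pair then forces $J\in\{\emptyset,N\}$.

Conversely, assume there is no balanced set. Start from the partition into singletons. Whenever an unused pair has its two members inside two different blocks, use it to merge those blocks. Every block then carries a tree system.

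Suppose the process stops with $r\ge2$ blocks, so that $r-1$ pairs are unused. For each block $X$, the set $N\setminus X$ is not balanced. Hence some pair has exactly one member contained in $X$. This pair is unused, since a used pair lies within one block. Two of the $r$ blocks must yield the same pair, and that pair merges them. This is a contradiction.
\end{proof}
The proof shows that greedy merging, in any order, recognizes tree systems in polynomial time.

\subsection{Collapsible systems as simplex charts}
Let $F=(f_1,\ldots,f_m)$ consist of collapsible functions. Call $F$ a \emph{collapsible chart}, or simply a \emph{chart}, if it is a homeomorphism of $\D_m^\circ$ onto $\Omega=\prod_iI_i$.

\begin{proposition}[Dense image suffices]\label{prop:dense}
If $F(\D_m^\circ)$ is dense in $\Omega$, then $F$ is a chart, and $\bl_{1,t_1},\ldots,\bl_{m,t_m}$ are linearly independent for every $\bt\in\Omega$. If moreover each $f_i$ is real analytic without critical points, then $F$ is a real-analytic diffeomorphism.
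\end{proposition}
\begin{proof}
Fix $\bt$, and let $L$ be the matrix with these rows. By density and \eqref{eq:level}, the convex set $L(P)\subseteq\R^m$ meets every open orthant. Thus no nonzero linear form is nonnegative on $L(P)$. It follows that $L$ has rank $m$ and, by separation, that $\mathbf0\in L(P)$.

Hence $\ker L$ is spanned by a positive vector, and $F$ is bijective. Its inverse solves the nonsingular system $L\bp=\mathbf0$, $\sum_jp_j=1$, and is continuous by Lemma~\ref{lem:level}.

Under the last hypothesis, $df_i$ at $\bp$ is a nonzero multiple of $\bl_{i,f_i(\bp)}$. The common kernel $\R\bp$ is transverse to the simplex, so the inverse function theorem applies.
\end{proof}

The next lemma replaces an unknown nonlinear coordinate by an explicit one and leaves the other coordinates untouched.

\begin{lemma}[Replacement]\label{lem:replace}
Let $F$ be a chart, and fix $i$. Suppose that either
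\begin{enumerate}
\item $\ba$ is a lower and $\bb$ an upper end form of $f_i$; or
\item $f_i$ is tame, $\ba=\one_{A_i}$, and $\bb=\one_{B_i}$.
\end{enumerate}
Then replacing $f_i$ by $g\coloneqq\log(\ba\cdot\bp/\bb\cdot\bp)$ gives a chart, and $g$ has range $\R$.
\end{lemma}
\begin{proof}
Fix values of the other $m-1$ coordinates. By Proposition~\ref{prop:dense}, they cut out an open segment of the simplex, which $f_i$ maps homeomorphically onto $I_i$. Write its points as $(1-\theta)\bu+\theta\bv$, $0<\theta<1$, with $f_i$ increasing in $\theta$.

In the first case, $\bl_{i,t}$ vanishes at the point of the segment where $f_i=t$. Passing to the two ends gives $\ba\cdot\bu=0$ and $\bb\cdot\bv=0$. Both forms are positive on $P$, so $\ba\cdot\bv>0$ and $\bb\cdot\bu>0$. On the segment,
\[
g=\log\frac{\theta}{1-\theta}+\log\frac{\ba\cdot\bv}{\bb\cdot\bu}.
\]
In the second case, Lemma~\ref{lem:tame} shows that $g$ tends to $-\infty$ and $+\infty$ at the two ends.

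In both cases $g$ takes every real value on every such segment. In particular, $g$ is nonconstant and analytic, and it satisfies \eqref{eq:pool} by the mediant inequality. The new system is therefore collapsible and maps onto its box. Proposition~\ref{prop:dense} finishes the proof.
\end{proof}

\begin{theorem}[Tree classification of collapsible charts]\label{thm:main}
Let $f_1,\ldots,f_m$ be collapsible functions on $\D_m^\circ$.
\begin{enumerate}
\item[(a)] If their sides form a tree system, then $F$ is a chart.
\item[(b)] Let $F$ be a chart, and let $S\subseteq\{1,\ldots,m\}$ contain at most one index $i$ for which $f_i$ is not tame. Then the pairs
\begin{equation}\label{eq:mixed}
(A_i,B_i)\quad(i\in S),\qquad (A_i^*,B_i^*)\quad(i\notin S)
\end{equation}
form a tree system. In particular, the skeletons of every chart form a tree system.
\item[(c)] If at most one $f_i$ is not tame, then
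\[
F(\D_m^\circ)\text{ is dense in }\Omega
\iff F\text{ is a chart}
\iff\text{the sides form a tree system}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $\bt\in\Omega$. We construct a positive common zero of the level forms along the tree system. On a singleton, take any positive number. At a split $X=Y\sqcup Z$, let $\bp^Y,\bp^Z$ be the solutions already constructed, extended by zero. Let $\bl$ be the level form of the top pair. Its positive entries lie in $Y$ and its negative entries lie in $Z$, so $\bl\cdot\bp^Y>0>\bl\cdot\bp^Z$. Then
\begin{equation}\label{eq:inverse}
\bp^X\coloneqq-(\bl\cdot\bp^Z)\,\bp^Y+(\bl\cdot\bp^Y)\,\bp^Z
\end{equation}
is positive on $X$ and solves all equations belonging to $X$. Thus $F$ is onto, and Proposition~\ref{prop:dense} applies.

(b) By Lemma~\ref{lem:tree}, it suffices to exclude a balanced set $J$ for the pairs \eqref{eq:mixed}. Suppose there is one. For each tame $f_i$ with $i\in S$, put $\ba_i\coloneqq\one_{A_i}$ and $\bb_i\coloneqq\one_{B_i}$. For $i\notin S$, choose a lower end form $\ba_i$ and an upper end form $\bb_i$, with supports meeting $J$ if $A_i^*$ and $B_i^*$ meet $J$. For all these indices, $J$ meets both or neither of $\supp\ba_i$ and $\supp\bb_i$.

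Apply Lemma~\ref{lem:replace} to these indices one after another. We obtain a chart $F'$ consisting of the functions $g_i=\log(\ba_i\cdot\bp/\bb_i\cdot\bp)$, each with range $\R$, and at most one original coordinate $f$. Consider points
\[
\bp^\eta\coloneqq\bx^\eta+\eta\,\one_{N\setminus J},\qquad \eta\downarrow0,
\]
where $\bx^\eta$ is supported on $J$ and converges to a vector that is positive on $J$. After normalization, $\bp^\eta$ tends to the boundary of the simplex. Each $g_i(\bp^\eta)$ has a finite limit: either its numerator and denominator both have positive limits, or both are constant multiples of $\eta$.

If no original coordinate remains, take $\bx^\eta=\one_J$. Otherwise let $\bl_t$ be the level forms of $f$, and distinguish three cases.
\begin{itemize}
\item If $J$ meets neither side of $f$, take $\bx^\eta=\one_J$. The sign of $\bl_t\cdot\bp^\eta$ does not depend on $\eta$, so $f(\bp^\eta)$ is constant.
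\item If some $\bl_t$ has entries of both signs in $J$, choose $\bx$ supported and positive on $J$ with $\bl_t\cdot\bx=0$. Choose $j\in J$ with $(\bl_t)_j\ne0$, and put
\[
\bx^\eta\coloneqq\bx-\eta\,\frac{\bl_t\cdot\one_{N\setminus J}}{(\bl_t)_j}\,\mathbf e_j.
\]
Then $f(\bp^\eta)=t$ for small $\eta$.
\item In the remaining case, $J$ meets both sides of $f$ and no level form has both signs in $J$. Hence there are $s,t$ with $\bl_s\cdot\one_J>0>\bl_t\cdot\one_J$. Taking $\bx^\eta=\one_J$ gives $s<f(\bp^\eta)<t$ for small $\eta$.
\end{itemize}
In every case $F'(\bp^\eta)$ stays in a compact subset of the box of $F'$. Its preimage is compact in $\D_m^\circ$, a contradiction.

(c) Combine Proposition~\ref{prop:dense}, part~(a), and part~(b) with $S=\{1,\ldots,m\}$.
\end{proof}

\begin{corollary}[Critical-strip coordinate theorem]\label{cor:strip}
Let $m\ge2$. Let $f_1,\ldots,f_m$ be collapsible, real analytic, and without critical points, with at most one of them not tame. Suppose $I_1=(0,1)$ and $I_i=\R$ for $i\ge2$. Then
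\[
(f_1+\ii f_2,\ f_3,\ldots,f_m):\D_m^\circ\longrightarrow\Strip\times\R^{m-2}
\]
is a real-analytic diffeomorphism if and only if the sides form a tree system. Its inverse is then obtained by normalizing \eqref{eq:inverse}.
\end{corollary}
For $\Phi_m$, the sides are $(\{0\},\{1,\ldots,m\})$ and $(\{j\},\{m\})$ for $1\le j<m$. They form a tree system, which recovers \cite[Theorem~3.2]{yilmaz}. The corollary applies equally to any functions of the form \eqref{eq:nonlinear} on any tree system, after a logistic transform of the first.

\begin{corollary}[Admissible single coordinates]\label{cor:single}
A collapsible function is a coordinate of some collapsible chart if and only if its sides are disjoint.
\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{thm:main}(b) with $S$ a singleton. For sufficiency, adjoin additive log-ratios within $A$ and within $N\setminus A$, and apply part~(a).
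\end{proof}
For example, the mean of a random variable with at least three values belongs to no collapsible chart, because a category with an intermediate value lies in both sides.

\subsection{Sharpness of the tameness hypothesis}\label{sec:elliptic}
Fix $c_0<\cdots<c_m$. The classical \emph{elliptic coordinates} $\lambda_i(\bp)\in(c_{i-1},c_i)$ are the roots of
\begin{equation}\label{eq:elliptic}
\sum_{j=0}^m\frac{p_j}{\lambda-c_j}=0;
\end{equation}
see \cite[Section~2.6]{schobel}. On each gap the sum decreases from $+\infty$ to $-\infty$. Hence $\lambda_i$ is collapsible, with level forms proportional to $(1/(t-c_j))_j$. Partial fractions give the inverse
\[
p_j=\frac{\prod_{i=1}^m(c_j-\lambda_i)}{\prod_{k\ne j}(c_j-c_k)},
\]
which is positive for all interlacing values. These coordinates therefore form a chart. The skeletons $(\{i-1\},\{i\})$ form a path, while the sides are $(\{0,\ldots,i-1\},\{i,\ldots,m\})$.

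For any $m\ge2$, take the two elliptic coordinates of $(p_0,p_1,p_2)$ and the tame coordinates $\log(p_j/p_0)$, $3\le j\le m$. They form a chart, yet $N\setminus\{1\}$ is balanced for their sides. Thus ``at most one'' in Theorem~\ref{thm:main} cannot be replaced by ``at most two'' in any dimension $m\ge2$.

\section{Rational charts and count-ray realization}\label{sec:rational}
We next allow rational functions of arbitrary degree and drop the tameness assumption.

\begin{theorem}[Rational charts]\label{thm:rational}
Let each $f_i$ be collapsible and a monotone transform of a rational function without poles in $\D_m^\circ$. Then $F$ is a chart if and only if the $f_i$ are increasing transforms of weighted log-odds \eqref{eq:odds} whose pairs of supports form a tree system.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(a). For necessity, let $f$ be one coordinate of a chart. We may assume $f=U/V$, with $U,V$ coprime homogeneous polynomials of equal degree. We first show that all its level forms lie in one two-dimensional space. This is clear for $m=1$, so let $m\ge2$.

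The polynomial $U-tV$ vanishes on an open part of $\ker\bl_t$, hence on that hyperplane and its complexification. Fix a level $s$. For $t\ne s$, both $U$ and $V$ vanish on the complexification of $\ker\bl_s\cap\ker\bl_t$, which has codimension two. By coprimality, their common complex zero set has codimension at least two. It therefore contains only finitely many such subspaces, and one real subspace $K=\ker\bl_s\cap\ker\bl_t$ occurs for infinitely many $t$.

For $\bz\in K$, the polynomial
\[
U(\bx+\bz)V(\bx)-U(\bx)V(\bx+\bz)
\]
vanishes on all these hyperplanes $\ker\bl_t$, and hence identically. Thus $f$ is invariant under translations in $K$, and every level form lies in $K^\perp$.

Let $\ba,\bb$ be a lower and an upper end form. They lie in the same two-dimensional space. Their supports lie in the sides of $f$, which are disjoint by Corollary~\ref{cor:single}. They therefore form a basis, and $\bl_t=\alpha(t)\ba-\beta(t)\bb$ with $\alpha(t),\beta(t)>0$. By \eqref{eq:level}, $f$ is an increasing transform of $\log(\ba\cdot\bp/\bb\cdot\bp)$. All coordinates are thus tame, and Theorem~\ref{thm:main}(c) applies.
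\end{proof}

\paragraph{Count rays.}
If the weights are rational, then \eqref{eq:inverse} shows that the odds $\ba_i\cdot\bk/\bb_i\cdot\bk$ give a bijection from positive integer count rays onto $\Q_{>0}^m$.

\paragraph{The number of unweighted charts.}
Up to order and orientation, let $T_m$ be the number of charts with coordinates $\log(p(A_i)/p(B_i))$. Then
\[
\prod_{k=1}^m(2^k-1)\le T_m\le(2m-1)!!\;2^{(m+1)(m+2)/2}.
\]
For the lower bound, pair each $\{k\}$ with any nonempty subset of $\{0,\ldots,k-1\}$. For the upper bound, there are $(2m-1)!!$ binary hierarchies on $N$, and the $k$th merge involves at most $k+1$ categories and so admits at most $2^{k+1}$ pairs. Hence $T_m=2^{m^2/2+O(m\log m)}$. Spanning trees of pairwise ratios and binary hierarchies of conditional probabilities account for only $2^{O(m\log m)}$ of these charts.

\section{The ternary simplex and its strip charts}\label{sec:ternary}
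For $m=2$, a chart with ranges $(0,1)$ and $\R$ identifies the simplex with $\Strip$ through $\sigma+\ii t=f_1+\ii f_2$. All such collapsible charts can be listed, whether or not they are tame.

\begin{theorem}[Ternary charts]\label{thm:ternary}
Two collapsible functions on $\D_2^\circ$ form a chart if and only if, after relabeling the categories, the level sets $f_1=\sigma$ and $f_2=t$ have equations
\begin{equation}\label{eq:ternary}
p_1=\alpha(\sigma)p_0+\beta(\sigma)p_2,\qquad
p_2=\gamma(t)p_0+\delta(t)p_1,
\end{equation}
with nonnegative coefficients satisfying
\[
\beta(\sigma)\delta(t)<1,\qquad \alpha(\sigma)+\gamma(t)>0\qquad\text{for all }(\sigma,t)\in\Omega.
\]
\end{theorem}
\begin{proof}
In a chart the sides of each coordinate are disjoint, so one of them is a singleton. Suppose the singletons for $f_1$ and $f_2$ cannot be chosen different. Then both functions have sides $\{j\}$ and $N\setminus\{j\}$ for the same $j$. The skeleton of $f_2$ consists of $\{j\}$ and a set containing some $k\ne j$. Hence $\{j,k\}$ is balanced for \eqref{eq:mixed} with $S=\{1\}$, contrary to Theorem~\ref{thm:main}(b). Labeling the two singletons $\{1\}$ and $\{2\}$ now gives \eqref{eq:ternary}.

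For any collapsible pair of the form \eqref{eq:ternary}, neither $(\alpha,\beta)$ nor $(\gamma,\delta)$ is zero. The cross product of the two coefficient vectors is
\[
(1-\beta\delta,\ \ \alpha+\beta\gamma,\ \ \gamma+\alpha\delta).
\]
By Proposition~\ref{prop:dense}, the pair is a chart exactly when this vector is always positive. That is equivalent to the two stated inequalities.
\end{proof}

\section{Elliptic representation of orthogonal charts}\label{sec:orth}
The dual Fisher inner product of two forms that vanish at $\bp$ is $\sum_jp_ju_jv_j$. Call a chart \emph{orthogonal} if its level forms at every point are pairwise orthogonal for this product. The definition requires no differentiability.

\begin{definition}[Nested elliptic coordinates]
On one category there are no coordinates. On a larger set, choose a partition into classes $C_0,\ldots,C_r$, with $r\ge1$, and numbers $c_0<\cdots<c_r$. Take the $r$ elliptic coordinates of $(p(C_0),\ldots,p(C_r))$, together with nested elliptic coordinates within each class.
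\end{definition}
Under $p_j=x_j^2$, these are the separable coordinate systems on the sphere listed by Kalnins and Miller \cite{kalnins,schobel}. The next theorem obtains the same list from the pooling inequality, with no separability assumption.

\begin{theorem}[Orthogonal charts]\label{thm:orth}
Up to order and monotone transforms, the orthogonal collapsible charts are exactly the nested elliptic coordinates.
\end{theorem}
\begin{proof}
Nested elliptic coordinates form a chart by Section~\ref{sec:elliptic} and induction. Two roots from the same partition are orthogonal because
\[
\frac1{(\lambda-c)(\mu-c)}=\frac1{\mu-\lambda}\left(\frac1{\lambda-c}-\frac1{\mu-c}\right).
\]
For level forms from different partitions, either the supports are disjoint or one form is constant on the support of the other. They are orthogonal in both cases. We prove the converse by induction on the number of categories.

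\emph{Step 1: a product relation.} Let $\bu,\bv$ be level forms of two different coordinates, at arbitrary levels. Their entrywise product annihilates $P\cap\ker\bu\cap\ker\bv$, which is nonempty and open in $\ker\bu\cap\ker\bv$. Hence there are $\alpha,\beta$ with
\begin{equation}\label{eq:product}
u_jv_j=\alpha u_j+\beta v_j\qquad(j\in N).
\end{equation}
If $\supp\bu\not\subseteq\supp\bv$, then $\alpha=0$ and $\bu$ is constant on $\supp\bv$. If neither support contains the other, then $\alpha=\beta=0$ and the supports are disjoint. If both supports equal $N$, then $1=\alpha/v_j+\beta/u_j$. In that case $\alpha\beta\ne0$, because both vectors are nonconstant, so $1/v_j$ is a nonconstant affine function of $1/u_j$.

\emph{Step 2: the partition.} At a fixed point $\bp$, the supports of the $m$ level forms are nested or disjoint. The restriction of $\bp$ to a maximal support is therefore annihilated by all of them. Their common kernel is $\R\bp$, so this support is $N$. Fix a level form $\bu$ with full support, belonging to $f_i$. Let $C_0,\ldots,C_r$ be the classes on which $1/u_j$ takes its distinct values $c_0<\cdots<c_r$.

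By Step~1, a level form $\bl_{k,t}$ with $k\ne i$ either is supported in one class or has full support and is constant on every class. The $r+2$ conditions ``supported in $C_a$'' and ``constant on every class'' are closed in $t$. They exclude one another, since $\bl_{k,t}$ has both signs. As $I_k$ is connected, the same condition holds for all $t$. Call $f_k$ \emph{internal} to $C_a$ or \emph{external} accordingly, and call $f_i$ external.

At $\bp$, the level forms are independent and annihilate $\bp$. Hence at most $|C_a|-1$ coordinates are internal to $C_a$, and at most $r$ are external. These bounds sum to $m$, so all are attained. The coordinates internal to $C_a$ form an orthogonal chart on that class, and they are nested elliptic by induction.

At any point, their level forms span all vectors supported in $C_a$ that annihilate the point. Orthogonality to them makes every level form of $f_i$ constant on $C_a$. Thus all external level forms are constant on the classes.

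\emph{Step 3: the external coordinates.} We claim that each external level form $\bw$ has full support and that $1/w_j$, for $j\in C_a$, is a nonconstant affine function of $c_a$. This is automatic for $r=1$, and it was shown above for coordinates other than $f_i$. If $r\ge2$ and $\bw$ belongs to $f_i$, take a level form $\bv$ of another external coordinate. It has full support and distinct values on distinct classes. If $\bw$ had a zero entry, Step~1 would place its support in one class, which is impossible. Step~1 applied to $\bv,\bw$ now proves the claim.

Consequently $\bw$ is proportional to $(1/(\lambda-c_a))_a$ for some $\lambda$. Since $\bw$ has both signs, $\lambda$ lies in a gap between consecutive $c_a$. By continuity the sign pattern, and hence the gap, is the same at all levels of one coordinate. That coordinate therefore has the level sets of the elliptic root in this gap, and is a monotone transform of it. By independence, the $r$ external coordinates use different gaps.
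\end{proof}
The map $\Phi_2$ is orthogonal. For $m\ge3$, the map $\Phi_m$ is not, because the supports $\{1,m\}$ and $\{2,m\}$ are neither nested nor disjoint.

\section{Permutation symmetry}\label{sec:sym}
A group $G$ of permutations of $N$ \emph{preserves} a chart if, for each $g\in G$, the functions $f_i\circ g$ agree with the $f_i$ up to order and monotone transforms.

\begin{theorem}[Symmetry groups]\label{thm:sym}
Some collapsible chart is preserved by $G$ if and only if the elements of odd order in $G$ fix a common category. In that case there is a chart of unweighted log-odds on which $G$ acts by signed permutations.
\end{theorem}
\begin{proof}
Let $H$ be the subgroup generated by the elements of odd order. It is normal, $G/H$ is a $2$-group, and every action of $H$ on a two-element set is trivial.

\emph{Sufficiency.} Suppose $H$ fixes $j$. A proper subgroup of a finite $2$-group has index two in some larger subgroup. Hence there is a chain $G=G_0>\cdots>G_d=\operatorname{Stab}_G(j)$ with all indices equal to two. The sets $gG_lj$ form a $G$-invariant binary hierarchy on the orbit $O\coloneqq Gj$. Take the log-odds of the two halves at each split, and take $\log(p_k/p(O))$ for each $k\notin O$. The sides form a tree system, and $G$ permutes these coordinates up to sign.

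\emph{Necessity.} By Theorem~\ref{thm:main}(b), the skeletons of a preserved chart form a tree system, and $H$ permutes its unordered pairs. We show by induction on $|X|$ that $H$ has a fixed point whenever it acts on a set $X$ and permutes the unordered pairs of a tree system on $X$. The case $|X|=1$ is clear.

Say that a set contains or meets a pair if it contains or meets the union of its members. A nonempty set $W\subseteq X$ contains at most $|W|-1$ pairs. Indeed, the associated unweighted log-odds belong to a chart, so their level forms at a point are independent, supported in $W$, and annihilate a positive vector. If $W$ contains exactly $|W|-1$ pairs, these log-odds take all joint values, and Theorem~\ref{thm:main}(c) shows that the pairs form a tree system on $W$.

Let $X=Y\sqcup Z$ be a top split, labeled so that $|Y|\le|Z|$. By the bound just proved, a set $W$ that contains $|W|-1$ pairs and meets both $Y$ and $Z$ must contain the top pair. Suppose that a translate $hY\ne Y$, with $h\in H$, meets $Y$. Then each of $hY$ and $hZ$ meets both $Y$ and $Z$; for $hZ\cap Z$, use $|Y\cup hY|<|X|$. These two disjoint sets would both contain the top pair, which is absurd.

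The distinct translates $Y_1,\ldots,Y_r$ are therefore disjoint. Each contains $|Y|-1$ pairs and meets exactly one further pair. Put $W\coloneqq X\setminus\bigcup_kY_k$.

If $W$ were empty, then $r\ge2$, and exactly $r-1$ pairs would lie in no single $Y_k$. Each of these meets at least two translates, so $2(r-1)\le r$ and $r=2$. This is impossible, because $H$ permutes the translates transitively.

Thus $W$ is a nonempty proper $H$-invariant subset. It contains at least $|X|-1-r|Y|=|W|-1$ pairs. These form an invariant tree system on $W$, and the induction hypothesis applies.
\end{proof}

\begin{corollary}[Charts treating all categories alike]
A collapsible chart preserved by a transitive permutation group exists if and only if $m+1$ is a power of two. For $m\ge2$, no collapsible chart is preserved by $S_{m+1}$.
\end{corollary}
\begin{proof}
If a normal subgroup of a transitive permutation group fixes a point, it is trivial. A transitive group preserving a chart is therefore a $2$-group, and $m+1$ is a power of two. Conversely, a cyclic group of order $2^d$ satisfies the theorem. Finally, the $3$-cycles in $S_{m+1}$ have no common fixed point when $m\ge2$.
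\end{proof}
Collapsibility is essential here. The contrast $\log(p_0p_1/(p_2p_3))$ and its two analogues map $\D_3^\circ$ diffeomorphically onto $\R^3$, and $S_4$ permutes them up to sign.

\section{Positioning, scope, and limitations}\label{sec:scope}
\paragraph{Established ingredients.}
Level hyperplanes come from elicitation theory \cite{lambert,steinwart}. Nested elliptic coordinates and their orthogonality are classical \cite{kalnins,schobel}. Greenacre \cite{greenacre20} inverts amalgamation log-ratios by solving linear equations. Rudas \cite{rudas} studies a directional form of collapsibility for association parameters of binary tables.

The closest combinatorial antecedent is the theory of $S$-matrices. These are the $m\times(m+1)$ sign patterns for which every realization has its kernel spanned by a positive vector \cite{klm,brualdi}. Tree systems correspond to the known recursive decomposition of such patterns, which also appears for mixed dominating matrices \cite{fms}. We claim no novelty for that structure. Theorem~\ref{thm:main}(a) is its easy direction, and the special case of weighted odds with disjoint supports is close to that theory.

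\paragraph{Contribution.}
The $S$-matrix condition quantifies over all matrices with a given sign pattern. A chart supplies only one unknown curve of rows for each coordinate, with no sign pattern given in advance. Elliptic coordinates show that its pattern need not be an $S$-matrix at all. The new steps are the skeleton, the replacement lemma, and the resulting necessity statements in Theorem~\ref{thm:main}, together with the classifications in Sections~\ref{sec:rational}--\ref{sec:sym}. We know of no earlier versions of these results.

The map $\Phi_m$ is also a mixed parameterization in the sense of \cite{barndorff}. M\"uller, Hofbauer, and Regensburger \cite[Theorem~14]{mhr} characterize bijectivity for the families of exponential maps that generalize such parameterizations. Deshpande and M\"uller \cite[Theorem~17]{deshpande} characterize when a monomial map on a polytope is a diffeomorphism. Both criteria start from a formula for the map. They include maps that are not collapsible, whereas Theorem~\ref{thm:main} covers an infinite-dimensional class with no prescribed formula. Neither setting contains the other.

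\paragraph{Claims not made.}
For $m\ge3$ and two or more coordinates that are not tame, Theorem~\ref{thm:main}(b) is a necessary condition and not a full normal form. The strip serves only as a coordinate domain, and nothing here concerns zeros of $\zeta$.

\section{Discussion and further directions}
Theorem~\ref{thm:ternary} shows what is needed beyond the tree structure when tameness fails: inequalities such as $\beta\delta<1$, which couple different coordinates. It remains to describe the corresponding inequalities over a given skeleton in higher dimensions. A second problem is to treat vector-valued coordinates with convex fibers, for which Lemma~\ref{lem:level} is not available.

\section{Conclusion}
The multinomial DCCQ map is a chart because its coordinates compare categories along a tree system. For collapsible coordinates, all but at most one of them tame, this is the only way to obtain a chart. For arbitrary collapsible charts the tree system persists in the end forms, and it determines exactly which permutation groups can act as symmetries.

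\end{document}
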